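# Sharp Covering Number Bounds for Regularized Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covering numbers of norm-constrained linear functions are a basic tool in the analysis of large margin classifiers. We determine their worst-case size when the data are bounded in $p$-norm, the weights are bounded in $q$-norm, and the error is measured in the empirical $r$-norm. One formula gives matching upper and lower bounds for all $1\le p,q,r\le\infty$, all sample sizes and all dimensions, with constants that depend on none of these parameters. This replaces Zhang's bounds for these classes by bounds of optimal order. We also obtain matching bounds under entropy regularization. The upper bounds come from noisy encodings of the weights, and the lower bounds from two random designs.

## 1 Introduction

We study the functions $L(w,x)=x^Tw$ with $\|w\|_q\le a$, evaluated on $n$ points of $\mathbb R^d$ with $\|x_i\|_p\le b$. The main covering number bound of Zhang [14, Theorem 2.7] (see also [15]) states that for $2\le p<\infty$ and $1/p+1/q=1$,

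$$\log_2\mathcal N_\infty(L,\epsilon,n)\le 36(p-1)\frac{a^2b^2}{\epsilon^2}\log_2\big[2\lceil 4ab/\epsilon+2\rceil n+1\big].\tag{1}$$

That paper gives separate bounds for the empirical 2-norm, for $p=\infty$, for $1/p+1/q>1$, and for an entropy constraint.

More is known in several special cases. Carl's estimates [3] for operators on $\ell_1^d$ or into $\ell_\infty^n$ were applied to linear classes by Williamson, Smola and Schölkopf [13]. For conjugate exponents, Kakade, Sridharan and Tewari [6] removed the logarithm from the 2-norm covering number. Dadush, Jiang and Reis [4] constructed $\infty$-norm covers of size $2^{O(n)}$ by mirror descent, observing that the order of the updates need not be counted. Their argument, run for fewer steps, also sharpens the logarithm in (1). The factor $\min(p,\ln(d/n))$ occurs in the related discrepancy bounds of Reis and Rothvoss [10].

For general $p$ and $q$, Mendelson and Schechtman [9] computed the shattering dimension, with constants depending on the exponents. General theorems [1, 11] turn this dimension into covering number bounds. However, they do not give the correct joint dependence on $n$, $d$ and $\epsilon$.

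We find this dependence for all exponents. By scaling, take $a=b=1$. Let $H(\epsilon)$ be the largest possible logarithm of the $r$-norm covering number, and let $p',q'$ be the conjugate exponents of $p,q$. For real $1\le k\le m=\min(n,d)$, put

$$\delta=\frac1p+\frac1q-1,\qquad D=\ln\frac{ed}k,\qquad R=\min\Big(r,\ \ln\frac{en}k,\ k\Big),\qquad \Gamma=\max(k^{-\delta},d^{-\delta}).$$

Define $\Phi=\Phi_1+\Phi_2$ by

$$\Phi_1(k)=\Gamma\,\min(R,D)^{\max(\delta,0)}\Big(\frac Rk\Big)^{1/p'},\qquad 
\Phi_2(k)=\Gamma\,\min\Bigg(1,\sqrt{\frac{\min(p,q',D)\,R}{k}}\Bigg).\tag{2}$$

Our main result, Theorem 2.4, says that $\Phi(k)$ is the order of the best accuracy attainable with $e^k$ centers. With universal constants $c,C>0$,

$$H(C\Phi(k))\le k\le H(c\Phi(k)).$$

At the remaining scales $\epsilon\le c\Phi(m)$, the order of $H(\epsilon)$ is $m\ln(\Phi(m)/\epsilon)$.

In the setting of (1), the theorem identifies the correct logarithm and shows that the factor $p$ is necessary. For non-conjugate exponents it exhibits a different behavior. For example, take $p=4$, $q=1$ and $r=\infty$, with unrestricted dimension, small $\epsilon$ and $n\ge\epsilon^{-3}$. Then the order of $H(\epsilon)$ is

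$$\epsilon^{-1}\ln n+\epsilon^{-4/3}(\ln n)^{2/3}.$$

This is of smaller order than the shattering dimension $\epsilon^{-4/3}$ multiplied by $\ln n$.

Section 2.1 collects the definitions and two covering lemmas. Sections 2.2 and 2.3 prove the upper bounds, first for conjugate exponents and then in general. Section 2.4 proves the lower bounds and the main theorem. Section 3 derives explicit bounds in terms of $\epsilon$ and treats entropy regularization. Section 4 discusses the results.

## 2 Covering number bounds for linear systems

### 2.1 Covering numbers

The letters $c,C$ denote positive universal constants whose values may change from line to line. The symbol $\asymp$ means equality up to such factors. We write $B_p$ for the unit $p$-norm ball of $\mathbb R^d$, and $X$ for the matrix with rows $x_1,\dots,x_n$.

**Definition 2.1** *For $v\in\mathbb R^n$, let $\|v\|_{(r)}=n^{-1/r}\|v\|_r$. For $F\subset\mathbb R^n$, let $H_r(F,\epsilon)$ be the natural logarithm of the least number of closed $\|\cdot\|_{(r)}$-balls of radius $\epsilon$, with arbitrary centers, that cover $F$. Set*

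$$H(\epsilon)=\max_{x_1,\dots,x_n\in B_p}H_r(XB_q,\epsilon).$$

Thus $H(\epsilon/ab)=\ln\mathcal N_r(L,\epsilon,n)$ in the notation of [14]. We have $H_r\le H_\infty$, and

$$H_r(F_1+F_2,\epsilon_1+\epsilon_2)\le H_r(F_1,\epsilon_1)+H_r(F_2,\epsilon_2).\tag{3}$$

Hölder's inequality gives

$$|x^Tw|\le\max(1,d^{-\delta})=\Phi(1)/2\qquad(x\in B_p,\ w\in B_q).\tag{4}$$

When $k$ is replaced by $k/\lambda$, each of $R,D,\Gamma$ grows by a factor of at most $\lambda$. Therefore

$$\Phi(k/\lambda)\le\lambda^4\Phi(k)\qquad(1\le\lambda\le k).\tag{5}$$

Our first lemma is a form of the upper bound in Schütt's theorem [12]. We include a proof because we need uniform constants.

**Lemma 2.1** *Let $1\le q<\infty$ and $s>0$. Every $w\in B_q$ can be written as $w=s^{-1/q}z+w'$, where $z\in\mathbb Z^d$ and*

$$|z_j|\le s^{1/q}|w_j|,\qquad \|z\|_1\le s,\qquad \|w'\|_u\le s^{-(1/q-1/u)}\quad(q\le u\le\infty).$$

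*If $1\le k\le d$ and $s=k/\ln(ed/k)$, there are at most $e^{3k}$ possible vectors $z$.*

*Proof.* Round $s^{1/q}w$ toward zero to obtain $z$. Then $\|z\|_1\le\sum_j|z_j|^q\le s$. The bounds on $w'$ follow by interpolating between $\|w'\|_q\le1$ and $\|w'\|_\infty\le s^{-1/q}$. For $s=k/D$, the number of vectors $z$ is at most

$$e^{Ds}\sum_{z\in\mathbb Z^d}e^{-D\|z\|_1}=e^k\Big(1+\frac{2e^{-D}}{1-e^{-D}}\Big)^d\le \exp\Big(k+\frac{2k}{e-1}\Big).\qquad\square$$

Apply the lemma in $\mathbb R^n$ with exponent $R=\ln(en/k)$ and $u=\infty$. Since $(nR/k)^{1/R}\le e^{1+1/e}<4$, we get

$$H_\infty(F,4\epsilon)\le H_R(F,\epsilon)+3k\qquad\text{when }R=\ln(en/k).\tag{6}$$

The next lemma is a standard packing argument. It is Talagrand's proof of the dual Sudakov inequality (see [8]), written in terms of relative entropy as in Fano's inequality. We write $\mathrm{KL}(Y\|Y')$ for the relative entropy between the laws of $Y$ and $Y'$. It does not increase when the same map is applied to both variables.

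**Lemma 2.2** *Let $F\subset\mathbb R^n$, $R\ge1$ and $\theta>0$. Suppose there are random vectors $Y^*$ and $Y^f$, $f\in F$, such that for all $f$ and $i$,*

$$\mathrm{KL}(Y^f\|Y^*)\le K,\qquad E\exp\big(\pm\theta(Y^f_i-f_i)\big)\le e^{AR}.$$

*Then $H_R(F,4e^AR/\theta)\le2K+2$.*

*Proof.* Put $\sigma=e^AR/\theta$. The inequality $|u|^R\le(R/e\theta)^Re^{\theta|u|}$ gives $E|Y_i^f-f_i|^R\le\sigma^R$. Let $U_f$ be the $\|\cdot\|_{(R)}$-ball of radius $2\sigma$ about $f$. By Markov's inequality, $P(Y^f\in U_f)\ge1/2$. Data processing gives

$$K\ge\frac12\ln\frac1{P(Y^*\in U_f)}-\ln2,$$

so $P(Y^*\in U_f)\ge e^{-2K-2}$. Points at mutual distances greater than $4\sigma$ have disjoint balls $U_f$. A maximal set of such points is the required cover. $\square$

### 2.2 Upper bounds for conjugate exponents

In this section and the next, fix $1\le R\le k\le d$ and let $D=\ln(ed/k)$. We write

$$F\preceq\epsilon\quad\text{to mean}\quad H_R(F,C\epsilon)\le Ck.$$

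By (3), a bounded number of such estimates can be added. The relation is also preserved under taking a union of $e^{3k}$ translates.

We begin with two model classes. The bound for the first is the classical consequence of the dual Sudakov inequality.

**Lemma 2.3** *Let $F$ consist of vectors $(\langle\phi_i,\psi\rangle)_{i\le n}$, where the $\phi_i$ are fixed and $\psi$ varies. Then $F\preceq\sqrt{KR/k}$ under either of the following conditions.*

*(a) The pairing is a Hilbert space inner product, $\|\phi_i\|\le1$, and $\|\psi\|^2\le K$.*

*(b) The pairing is $\int\phi_i\psi\,d\nu$ for a finite measure $\nu$, and*

$$|\phi_i|\le1,\qquad\int|\phi_i|(1+|\psi|)\,d\nu\le3,\qquad\int|\psi|\ln(1+|\psi|)\,d\nu\le K.$$

*Proof.* Put $s=k/K$ and $\theta=\sqrt{Rs}$. In both cases we apply Lemma 2.2, with $Y^*$ corresponding to $\psi=0$.

(a) Project $\psi$ onto the span of the $\phi_i$, and let $g$ be a standard Gaussian vector in that span. Set $Y_i=\langle\phi_i,\psi+g/\sqrt s\rangle$. The relative entropy is at most $k/2$, and the exponential moments are at most $e^{R/2}$.

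(b) If $s<R$, one ball suffices because $|\langle\phi_i,\psi\rangle|\le3$. Otherwise, let $N^\pm$ be independent Poisson processes with intensities $s(1+\psi_\pm)\nu$, where $\psi_\pm$ are the positive and negative parts of $\psi$. Set

$$Y_i=s^{-1}\int\phi_i\,d(N^+-N^-).$$

Then $EY_i=\langle\phi_i,\psi\rangle$. The relative entropy is at most that of the pair of processes, which is

$$s\int\big[(1+|\psi|)\ln(1+|\psi|)-|\psi|\big]d\nu\le sK=k.$$

We have $\theta\le s$, and $e^u-1-u\le u^2$ for $|u|\le1$. The exponential formula for Poisson processes therefore gives

$$\ln Ee^{\pm\theta(Y_i-EY_i)}\le\frac{\theta^2}s\int\phi_i^2(2+|\psi|)\,d\nu\le6R.\qquad\square$$

We now split the scalar product into a Hilbert space part and a remainder. For $p\le2$ the remainder is uniformly small. For $p>2$ it satisfies condition (b).

**Theorem 2.1** *If $1\le p\le\infty$, $q=p'$, and the rows of $X$ lie in $B_p$, then*

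$$XB_q\preceq G_p:=(R/k)^{1/p'}+\min\Big(1,\sqrt{\min(p,D)R/k}\Big).$$

*Proof.* One ball of radius 1 always suffices. This settles $p=1$ and accounts for the truncation at 1.

*Step 1 (the Hilbert space part).* Let $1<p<\infty$ and $M>0$. For nonzero scalars $x,w$, put $\tau=M|w|^{q-1}$. Consider the following two elements of $L_2(0,\infty)$:

$$x|x|^{p-2}\mathbf 1_{[0,|x|^{2-p}]},\qquad w\,\mathbf 1_{[0,\tau^{2-p}]}.$$

Their squared norms are $|x|^p$ and $M^{2-p}|w|^q$. Their inner product is

$$\kappa(x,w)=xw\min\big(1,(|x|/\tau)^{p-2}\big).$$

Map a zero scalar to the zero function, and take direct sums over the $d$ coordinates. Lemma 2.3(a) gives

$$\Big\{\Big(\sum_j\kappa(x_{ij},w_j)\Big)_{i\le n}:w\in B_q\Big\}\preceq\sqrt{M^{2-p}R/k}.\tag{7}$$

*Step 2 ($1<p\le2$).* The difference $xw-\kappa(x,w)$ vanishes unless $|x|>\tau$. In that case $|w|<(|x|/M)^{p-1}$. Hence

$$|xw-\kappa(x,w)|\le M^{1-p}|x|^p.$$

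Take $\eta=(R/k)^{1/q}$ and $M=\eta^{1-q}$. The total remainder in each row is at most $M^{1-p}=\eta$, and the right side of (7) also equals $\eta$.

*Step 3 ($2<p<\infty$).* Take $M=1$, and let

$$\beta(u)=\big(1-(p-1)u^{p-2}\big)\mathbf 1_{[0,1]}(u).$$

Direct integration shows that

$$xw-\kappa(x,w)=\operatorname{sign}(x)\int_0^{|x|}w\,\beta(t/\tau)\,dt.$$

Give $\{1,\dots,d\}\times(0,1]$ the measure $\nu$ that equals $t^{p-1}dt$ on each interval. For vectors $x\in B_p$ and $w\in B_q$, put $\tau_j=|w_j|^{q-1}$ and

$$\phi_x(j,t)=\operatorname{sign}(x_j)\mathbf 1_{\{t\le|x_j|\}},\qquad\psi_w(j,t)=w_jt^{1-p}\beta(t/\tau_j).$$

We set $\psi_w(j,\cdot)=0$ if $w_j=0$. The total remainder is then $\int\phi_x\psi_w\,d\nu$.

We check condition (b). First, $\int|\phi_x|\,d\nu\le1/p$. Since $|\beta(u)|\le1+(p-1)u^{p-2}$ on $[0,1]$, we have $\int_0^y|\beta|\le2y$ for all $y>0$. It follows that

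$$\int|\phi_x\psi_w|\,d\nu\le2\sum_j|x_jw_j|\le2.$$

Next, substitute $t=\tau_ju$, and use $\tau_j^{p-1}=|w_j|$ and $|\beta|\le p-1$:

$$\begin{aligned}
\int|\psi_w|\ln(1+|\psi_w|)\,d\nu
&=\|w\|_q^q\int_0^1|\beta(u)|\ln\big(1+u^{1-p}|\beta(u)|\big)\,du\\
&\le\int_0^1\big(1+(p-1)u^{p-2}\big)\Big(\ln p+(p-1)\ln\frac1u\Big)du\\
&=p+2\ln p\le2p.
\end{aligned}$$

Lemma 2.3(b) and (7) give $XB_q\preceq\sqrt{pR/k}$. This proves the theorem for $p\le2D$.

*Step 4 ($2D<p\le\infty$).* Put $u=2D\ge2$. The rows satisfy $\|x_i\|_u\le d^{1/u-1/p}$. By Lemma 2.1, $B_q$ is covered by $e^{3k}$ translates of $(D/k)^{1/u-1/p}B_{u'}$. The product of these two radii is at most $(Dd/k)^{1/(2D)}\le e$. The case $p=u$, already proved, now gives $XB_q\preceq\sqrt{DR/k}$. $\square$

For later use, note that $G_p\le3(R/k)^{1/p'}$ when $p\le2$.

### 2.3 Upper bounds for general exponents

When $\delta>0$, Lemma 2.1 and Theorem 2.1 give the radius $(D/k)^\delta G_p$. The factor $D^\delta$ is unbounded as $d\to\infty$, because the cover records which coordinates of $w$ are large. To avoid this cost, we hide those coordinates with integer-valued noise.

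We need two kinds of noise. The first handles the large entries of $X$. Its moment estimate is of the type proved by Gluskin and Kwapień [5].

**Lemma 2.4** *Let $1\le\alpha\le2$ and $B,\sigma>0$. Suppose $\|x_i\|_2\le\sigma$ and $\|x_i\|_{\alpha'}\le1$ for all $i$. Let $Z=\{z\in\mathbb Z^d:\|z\|_1\le k,\ \|z\|_\alpha\le B\}$. Then*

$$XZ\preceq\sigma\sqrt R+B(R/k)^{1/\alpha}.$$

*Proof.* Put $\lambda=Bk^{-1/\alpha}$ and $V(u)=|u|+|u/\lambda|^\alpha$. Then $\sum_jV(z_j)\le2k$ for $z\in Z$. Let $\xi_j$ be independent integers with $P(\xi_j=u)$ proportional to $e^{-V(u)}$. The normalizing sum is at least 1, so

$$EV(\xi_j)\le\sum_{u\in\mathbb Z}e^{-V(u)/2}\le5.$$

We have $V(u+v)\le2V(u)+2V(v)$. For a nonzero integer $v$ we also have $V(v)\ge1$, and hence

$$\mathrm{KL}(v+\xi_j\|\xi_j)=E\big[V(v+\xi_j)-V(\xi_j)\big]\le7V(v).$$

Thus $X(z+\xi)$ has relative entropy at most $14k$ with respect to $X\xi$.

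To bound the exponential moments, we use

$$\sum_{u\in\mathbb Z}e^{-|u|}(\cosh(tu)-1)\le Ct^2\qquad(|t|\le1/2).\tag{8}$$

By symmetry, this gives $\ln Ee^{t\xi_j}\le Ct^2$ for $|t|\le1/2$. For $|t|>1/2$, use $\sum_ue^{-|u|}\le3\le e^{5t^2}$. In both cases,

$$\ln Ee^{t\xi_j}\le Ct^2+\sup_{v\ge0}(|t|\lambda v-v^\alpha).$$

Summing over coordinates and applying Hölder's inequality, we obtain

$$\ln Ee^{\pm\theta x_i^T\xi}\le C\theta^2\sigma^2+\sup_{y\ge0}(\theta\lambda y-y^\alpha).$$

Choose $\theta=\min(\sqrt R/\sigma,\ R^{1-1/\alpha}/\lambda)$. The expression inside the supremum is at most $R$ for $y\le R^{1/\alpha}$, and is nonpositive for larger $y$. So the right side is at most $CR$, and Lemma 2.2 applies. $\square$

The second kind of noise handles the small entries of $X$. It is combined with random rounding, as in Maurey's empirical method.

**Lemma 2.5** *Suppose $\|x_i\|_\infty\le1$ and $\|x_i\|_2^2\le t$ for all $i$. Then for every real $s>0$,*

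$$H_R\big(XB_1,C\sqrt{R/s}\big)\le4s\ln(e+t/s).$$

*Proof.* If $s<R$, one ball suffices. Assume $s\ge R$, and put $\gamma=\ln(e+t/s)$.

For $w\in B_1$, independently round each $sw_j$ to an adjacent integer $\zeta_j$ so that $E\zeta_j=sw_j$. Then $E\|\zeta\|_1\le s$ and $\operatorname{Var}\zeta_j\le s|w_j|$. Let $\xi_j$ be further independent integers, with $P(\xi_j=u)$ proportional to $e^{-\gamma|u|}$. By convexity of relative entropy,

$$\mathrm{KL}(\zeta+\xi\|\xi)\le\gamma E\|\zeta\|_1\le\gamma s.$$

For $u\ne0$, we have $P(\xi_j=u)\le e^{1-\gamma}e^{-|u|}\le(es/t)e^{-|u|}$. Using (8), we get for $|v|\le1/2$

$$\ln Ee^{v\xi_j}\le C(s/t)v^2,\qquad\ln Ee^{v(\zeta_j-sw_j)}\le s|w_j|v^2.$$

Take $Y=X(\zeta+\xi)/s$, $Y^*=X\xi/s$ and $\theta=\sqrt{Rs}/2\le s/2$. Then

$$\ln Ee^{\pm\theta(Y_i-x_i^Tw)}\le C\theta^2/s\le CR.$$

Lemma 2.2 gives the result, since $2\gamma s+2\le4\gamma s$. $\square$

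**Lemma 2.6** *If $p\ge2$, $\delta>0$, and the rows of $X$ lie in $B_p$, then*

$$XB_q\preceq\Big(\frac{\min(R,D)}k\Big)^\delta\Big(\frac Rk\Big)^{1/p'}+k^{-\delta}\min\Big(1,\sqrt{pR/k}\Big).\tag{9}$$

*Proof.* Here $p<\infty$, $q<p'\le2$ and $\delta=1/q-1/p'$.

*Step 1 (rounding the weights).* If $D\ge R$, put $\alpha=q$ and $A=1$. If $D<R$, put $\alpha=p'$ and $A=(D/k)^\delta$. In either case, $B_q$ is covered by at most $e^{3k}$ translates of $W=B_q\cap AB_\alpha$. This is trivial in the first case and follows from Lemma 2.1 in the second. Also, $A(R/k)^{1/\alpha}$ equals the first term of (9). It suffices to cover $XW$.

Apply Lemma 2.1 with $s=k$. It gives

$$W\subset k^{-1/q}Z+k^{-\delta}B_{p'},$$

where $Z$ is the set in Lemma 2.4 with $B=k^{1/q}A$. By Theorem 2.1, the image of the second summand satisfies (9). It remains to cover $k^{-1/q}XZ$.

*Step 2 (large entries).* Let $X_0$ retain the entries of $X$ with absolute value greater than $k^{-1/p}$. Its rows have 2-norm at most $k^{1/2-1/p}$. They have $\alpha'$-norm at most 1, because $\alpha'\ge p$. Lemma 2.4 gives

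$$k^{-1/q}X_0Z\preceq k^{-\delta}\sqrt{R/k}+A(R/k)^{1/\alpha},$$

which is at most the right side of (9).

*Step 3 (small entries).* We have $k^{-1/q}Z\subset k^{1/q'}B_1$ and $k^{1/q'-1/p}=k^{-\delta}$. Thus $k^{-1/q}(X-X_0)Z$ lies in one ball of radius $k^{-\delta}$.

For a second bound, write $X-X_0=\sum_{l\ge1}X_l$, where $X_l$ retains the entries with absolute value in $(k^{-1/p}e^{-l},k^{-1/p}e^{1-l}]$. The sum is finite. Each row of $X_l$ has at most $t_l=ke^{lp}$ nonzero entries.

Apply Lemma 2.5 to $k^{1/p}e^{l-1}X_l$ with $s_l=k/(pl^3)$, and add the covers by (3). The resulting cover of $k^{-1/q}(X-X_0)Z$ has radius at most

$$Ck^{-\delta}\sum_{l\ge1}e^{1-l}\sqrt{pl^3R/k}\le Ck^{-\delta}\sqrt{pR/k}.$$

The logarithm of its size is at most

$$\sum_{l\ge1}\frac{4k}{pl^3}\ln\big(e+pl^3e^{lp}\big)\le C\sum_{l\ge1}\frac k{l^2}\le Ck.$$

The better of the two bounds gives the second term of (9). $\square$

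**Theorem 2.2** *For all $1\le p,q,r\le\infty$ and $1\le k\le m$, we have $H(C\Phi(k))\le k$.*

*Proof.* Take $R$ as in (2). We first show that $XB_q\preceq\Phi(k)$ whenever the rows of $X$ lie in $B_p$.

*Case 1: $\delta\le0$.* Let $u$ be the point of $[q',p]$ nearest to 2. Then

$$\|x\|_u\|w\|_{u'}\le d^{-\delta}\|x\|_p\|w\|_q,$$

so Theorem 2.1 gives $XB_q\preceq d^{-\delta}G_u$. If $p\le2$, then $u=p$, and this radius is at most $3\Phi_1(k)$. If $p>2$, then $2\le u\le2q'$, and it is at most $3\Phi_2(k)$.

In the remaining cases $\delta>0$, so $p<q'$.

*Case 2: $D\le p$, or both $p\le2$ and $D\le R$.* Lemma 2.1 and Theorem 2.1 give $XB_q\preceq(D/k)^\delta G_p$. If $D\le p$, then $D^\delta\le p^{1/p}<2$, so the radius is at most $2\Phi(k)$. Under the other condition it is at most $3\Phi_1(k)$.

*Case 3: $p\ge2$ and $D>p$.* This is Lemma 2.6.

*Case 4: $p<2$ and $D>R$.* Now $\Phi_1(k)=(R/k)^{1/q}$. If $q\ge2$, use $B_p\subset B_{q'}$ and Theorem 2.1. If $q<2$, use $B_p\subset B_2$ and Lemma 2.6 with $p$ replaced by 2. Both radii are at most $3(R/k)^{1/q}$.

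We next claim that, for a universal $C_0\ge1$,

$$H(C_0\Phi(k))\le C_0k.\tag{10}$$

For $R=r$ this has just been proved. For $R=\ln(en/k)$ it follows from (6). If $R=k$, then $\Phi_1(k)$ equals $d^{-\delta}$ for $\delta\le0$, and $\min(1,D/k)^\delta$ for $\delta>0$. In this case (4), or Lemma 2.1 with $u=p'$, proves (10) even in the $\infty$-norm.

Finally, if $k\ge C_0$, apply (10) at $k/C_0$ and use (5). If $k<C_0$, then (4) and (5) show that one ball suffices. $\square$

### 2.4 Lower bounds

The two terms of $\Phi$ come from two designs: sparse random rows give $\Phi_1$, and dense random rows give $\Phi_2$. In both, the weights form a sparse code, as in Kühn's lower bound for entropy numbers [7]. Lower bounds for square sign matrices at constant accuracy were obtained by Alon, Lee and Shraibman [2].

**Theorem 2.3** *For all $1\le p,q,r\le\infty$ and $1\le k\le m$, there is a matrix $X$ with rows in $B_p$ such that $XB_q$ contains at least $e^{ck}$ points at mutual $\|\cdot\|_{(r)}$-distances at least $c\Phi(k)$.*

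*Proof.* It suffices to obtain the separations $c\Phi_1(k)$ and $c\Phi_2(k)$ individually.

*Step 1 (sampling the rows).* Suppose we have a finite set $S\subset B_q$ with $\ln|S|\ge k/32$, and a random vector $x\in B_p$, such that

$$P\big(|x^T(w-w')|\ge\rho\big)\ge\pi:=e^{-R-4}\qquad\text{for distinct }w,w'\in S.\tag{11}$$

The definition of $R$ gives $n\pi\ge e^{-5}k$. Retain $M=\min(|S|,\lceil e^{n\pi/16}\rceil)$ points of $S$. Then $M\ge2$ and $\ln M\ge ck$.

Draw $n$ independent rows. For a fixed pair of points, Chernoff's inequality bounds by $e^{-n\pi/8}$ the probability that fewer than $n\pi/2$ rows realize the event in (11). Since

$$\binom M2\le(M-1)^2<e^{n\pi/8},$$

some choice of rows works for every pair. The images of the points are then separated by $\rho(\pi/2)^{1/r}\ge e^{-6}\rho$. It remains to construct $S$ and $x$.

*Step 2 (the weights).* For a parameter $1\le\Lambda\le\min(D,k)$, put

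$$s=\lfloor k/\Lambda\rfloor,\qquad Q=\lfloor e^{(\Lambda-1)/2}\rfloor.$$

Then $s\ge k/(2\Lambda)$, $sQ\le d$ and $\ln(2Q)\ge\Lambda/4$.

Divide $sQ$ coordinates into $s$ blocks of size $Q$. Consider the $(2Q)^s$ words that have a signed basis vector in each block. The number of words differing from a given word in fewer than $s/8$ blocks is at most

$$(2Q)^{s/8}\sum_{i\le s/8}\binom si\le(2Q)^{s/8}2^{0.55s}\le(2Q)^{3s/4}.$$

Greedy selection therefore gives at least $(2Q)^{s/4}\ge e^{k/32}$ words, any two of which differ in at least $s/8$ blocks.

Let $T=1$ if $\delta\ge0$, and $T=\lfloor d/(sQ)\rfloor$ if $\delta<0$. Repeat each coordinate of each selected word $T$ times, multiply by $(Ts)^{-1/q}$, and pad with zeros. This defines $S\subset B_q$. Below, $v$ is the difference of two selected words before repetition, and $u\ge\lceil s/8\rceil$ is its number of nonzero blocks.

*Step 3 (dense rows).* Let $y\in\{-1,1\}^{sQ}$ be uniform. Put $g=\lceil\min(R,s)/8\rceil\le u$. Divide the nonzero blocks of $v$ into $g$ groups of at least $u/(2g)$ blocks each.

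The contributions of these groups to $y^Tv$ are independent and symmetric. Each has variance at least $u/(2g)$, and fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, each is at least $\frac12\sqrt{u/(2g)}$ with probability at least $3/32>e^{-3}$. Hence

$$P\Big(y^Tv\ge c\sqrt{s\min(R,s)}\Big)\ge e^{-3g}\ge e^{-R-3}.$$

Obtain $x\in B_p$ by repeating each coordinate of $y$ $T$ times and multiplying by $(TsQ)^{-1/p}$. Then (11) holds with

$$\rho=c\,(Ts)^{-\delta}Q^{-1/p}\min\Big(1,\sqrt{\Lambda R/k}\Big).\tag{12}$$

Choose $\Lambda=\min(p,q',D,k)$. The last factor in (12) is then the same as in $\Phi_2$. If $\delta\ge0$, we have $(Ts)^{-\delta}Q^{-1/p}\ge k^{-\delta}/e$. If $\delta<0$, then $Ts\ge d/(2Q)$, so

$$(Ts)^{-\delta}Q^{-1/p}\ge\tfrac12d^{-\delta}Q^{-1/q'}\ge d^{-\delta}/(2e).$$

In both cases $\rho\ge c\Phi_2(k)$.

*Step 4 (sparse rows).* Now choose $\Lambda=\min(R,D)$ if $\delta\ge0$, and $\Lambda=1$ otherwise. Put $g=\lceil R/(16\Lambda)\rceil\le\lceil s/8\rceil$. Form $y$ by choosing $g$ distinct blocks uniformly and placing an independent uniform signed basis vector in each.

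All the chosen blocks are nonzero blocks of $v$ with probability $\binom ug/\binom sg\ge(8e)^{-g}$. Given such a choice, all of them contribute at least 1 to $y^Tv$ with probability at least $(2Q)^{-g}$. Since $1\le\Lambda\le R$,

$$g\ln(16eQ)\le\Big(1+\frac R{16\Lambda}\Big)\Big(3.3+\frac\Lambda2\Big)\le R+4.$$

Thus $P(y^Tv\ge g)\ge e^{-R-4}$. Repeat each coordinate $T$ times and multiply by $(Tg)^{-1/p}$. Then (11) holds with

$$\rho=T^{-\delta}g^{1/p'}s^{-1/q}\ge\frac1{16}(Tk)^{-\delta}\Lambda^\delta(R/k)^{1/p'}\ge\frac{\Phi_1(k)}{32}.$$

In the last inequality we used $Tk\ge d/2$ when $\delta<0$. $\square$

We can now prove the main result. Convexity lets us repeat the packing at successively smaller scales.

**Theorem 2.4** *There are universal constants $c,C>0$ with the following property. Let $1\le p,q,r\le\infty$, let $n,d\ge1$, and put $m=\min(n,d)$. Then*

$$H(C\Phi(k))\le k\le H(c\Phi(k))\qquad(1\le k\le m),\tag{13}$$

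*and*

$$c\,m\ln\frac{\Phi(m)}\epsilon\le H(\epsilon)\le C\,m\ln\frac{\Phi(m)}\epsilon\qquad(0<\epsilon\le c\Phi(m)).\tag{14}$$

*Proof.* The left inequality in (13) is Theorem 2.2. In particular, every set $XB_q$ is covered by at most $e^m$ balls of radius $C\Phi(m)$. After doubling the radius, we may take their centers in $XB_q$. This set spans a space of dimension at most $m$. By volume comparison in that space, each ball is covered by $(1+C\Phi(m)/\epsilon)^m$ balls of radius $\epsilon$. This proves the upper bound in (14).

For the lower bounds, take $X$ from Theorem 2.3. Its packing has separation $\rho=c\Phi(k)$ and at least $e^{c_1k}$ points, where we may assume $c_1\le1$. The set $XB_q$ can be covered by at most $e^{c_1k/2}$ balls of radius $C\Phi(k)$. This follows from Theorem 2.2 and (5) when $c_1k/2\ge1$, and from (4) and (5) otherwise. Hence the packing has a subset $S'$ with at least $e^{c_1k/2}$ points and diameter at most $A\rho$, for a universal $A\ge1$.

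Put $\eta=1/(2A+1)$. For every integer $J\ge1$, the points

$$\frac12\sum_{j=0}^{J-1}\eta^jf_j,\qquad f_0,\dots,f_{J-1}\in S',$$

belong to $XB_q$, since this set is convex and contains zero. If two sequences first differ at index $j$, the distance between the corresponding points is at least

$$\frac12\eta^j\Big(\rho-\frac{A\rho\eta}{1-\eta}\Big)=\frac14\eta^j\rho.$$

Consequently $H(\eta^J\rho/8)\ge Jc_1k/2$. Taking $J=\lceil2/c_1\rceil$ completes the proof of (13). For the lower bound in (14), take $k=m$ and the largest $J$ with $\eta^J\rho/8\ge\epsilon$. $\square$

## 3 Consequences of the covering number bounds

We first return to the setting of (1), in which the dimension is unrestricted.

**Corollary 3.1** *Let $2\le p<\infty$, $q=p'$, $1\le r\le\infty$ and $0<\epsilon\le c\,ab$. Put $t=\min(p,n)\,a^2b^2/\epsilon^2$. Then*

$$\sup_d\ \ln\mathcal N_r(L,\epsilon,n)\asymp
\begin{cases}t\,\min\big(r,\ln(en/t)\big),&t\le n,\\ n\ln(et/n),&t\ge n.\end{cases}$$

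*Proof.* Scale to $a=b=1$. Since $H$ is nondecreasing in $d$, we may assume $d\ge ne^p$. Put $\bar p=\min(p,n)$ and $\ell(k)=\min(r,\ln(en/k))$. Then

$$\Phi(k)\asymp\min\Big(1,\sqrt{\bar p\,\ell(k)/k}\Big).$$

Let $h(t)$ be the claimed expression. The function $h$ is increasing, and $h(t)/t$ is nonincreasing.

For $\bar p\le s\le n$, set $k=h(s)\in[s,n]$. We have

$$\ell(s)/2\le\ell(s)-\ln\ell(s)\le\ell(k)\le\ell(s),$$

so $\Phi(k)\asymp\sqrt{\bar p/s}$. Use (13) for these $s$, and (14) for $s\ge n$. For every $s\ge\bar p$, we obtain

$$H\big(C\sqrt{\bar p/s}\big)\le Ch(s),\qquad H\big(c\sqrt{\bar p/s}\big)\ge ch(s).$$

Apply these inequalities at $s=C^2t$ and $s=c^2t$, respectively. $\square$

Thus, when $pa^2b^2/\epsilon^2\le n$, the correct logarithm in (1) is $\ln(en\epsilon^2/(pa^2b^2))$, and the factor $p$ in front of it cannot be reduced. As noted in the introduction, the upper bound for $r=2$ is due to [6], and the upper bound for $r=\infty$ also follows from the counting argument of [4]. The corollary gives the dependence on every $r$, together with matching lower bounds.

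For $1\le q\le 2$ and $\delta>0$, Theorem 2.5 of [14] bounds the logarithm of the 2-norm covering number by a multiple of $\epsilon^{-2}\ln(1/\epsilon)$. The next corollary gives the exact order for $p\ge2$ and every $r$.

**Corollary 3.2** *Let $2\le p<\infty$, $\delta\ge0$, $0<\epsilon\le c_p$ and $n\ge\epsilon^{-3}$, where $c_p>0$ depends only on $p$. Put $\ell=\min(r,\ln n)$. Up to factors depending only on $p$, the value of $\sup_dH(\epsilon)$ is*

$$\frac{\ell}{\epsilon^q}+\Big(\frac\ell{\epsilon^2}\Big)^{1/(1+2\delta)}.$$

*Proof.* Call this expression $k_0$, and let

$$g(k)=(\ell/k)^{1/q}+\sqrt\ell\,k^{-1/2-\delta}.$$

Both exponents $1/q$ and $1/2+\delta$ lie in $[1/2,1]$. Hence $\epsilon/2\le g(k_0)\le2\epsilon$, and for $A\ge1$,

$$g(Ak_0)\le2\epsilon/\sqrt A,\qquad g(k_0/A)\ge\epsilon\sqrt A/2.$$

Also, $\ell/\epsilon\le k_0\le2n^{2/3}\ln n$. If $\epsilon$ is small enough in terms of $A$, every $k\in[k_0/A,Ak_0]$ therefore lies in $[1,n]$ and satisfies $\ell/4\le R\le2\ell$. For such $k$ and all sufficiently large $d$, formula (2) gives

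$$c\,g(k)\le\Phi(k)\le C\sqrt p\,g(k).$$

Choose $A$ large in terms of $p$. Then (13) gives $k_0/A\le H(\epsilon)\le Ak_0$. $\square$

For fixed $r$, the power of $1/\epsilon$ agrees with the shattering dimension computed in [9]. For $r=\infty$, $p>2$ and $\delta>0$, the two terms carry different powers of $\ln n$, and either can dominate.

Finally, we consider the entropy constraint of [14, Theorem 2.8 and Corollary 2.2]. For a probability vector $\mu$ with positive entries, let

$$\mathrm{entro}_\mu(w)=\sum_j|w_j|\ln\frac{|w_j|}{\mu_j\|w\|_1}.$$

Let $H^{(h)}(\epsilon)$ be the supremum of $H_r(XW,\epsilon)$, where $W=\{w:\|w\|_1\le1,\ \mathrm{entro}_\mu(w)\le h\}$. The supremum is over all dimensions at most $d$, all $\mu$, and all $n$ rows with $\|x_i\|_\infty\le1$.

**Theorem 3.1** *Let $h\ge0$ and $1\le k\le m$. With $R,D$ as in (2), put*

$$\Psi(k)=\min\Big(1,\sqrt{\min(1+h,D)R/k}\Big).$$

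*Then $H^{(h)}(C\Psi(k))\le Ck$ and $H^{(h)}(c\Psi(k))\ge ck$.*

*Proof.* If $R=k$, the upper bound is trivial. If $D\le1+h$, it follows from Theorem 2.2 with $p=\infty$ and $q=1$. Otherwise, use Lemma 2.3(b) with $\nu=\mu$, $\phi_i(j)=x_{ij}$ and $\psi(j)=w_j/\mu_j$. We have $\int|\phi_i|(1+|\psi|)\,d\mu\le2$. The inequality $u\ln(1+u)\le u\ln u+1$ gives

$$\int|\psi|\ln(1+|\psi|)\,d\mu\le\mathrm{entro}_\mu(w)+\|w\|_1\ln\|w\|_1+1\le1+h.$$

This proves the bound in the $R$-norm, and (6) transfers it to the $r$-norm when $R\ne r$.

For the lower bound, use Steps 1–3 of the proof of Theorem 2.3 with $p=\infty$, $q=1$ and $\Lambda=\min(1+h,D,k)$. Let $\mu$ be uniform on the $sQ$ coordinates. Each weight vector then has entropy $\ln Q\le h$, and (12) gives separation $c\Psi(k)$. $\square$

## 4 Discussions

Theorem 2.4 shows how the sample size and the dimension enter the covering numbers of linear classes. For conjugate exponents with $p\ge2$, they enter symmetrically, through the product

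$$\min\big(r,\ln(en/k)\big)\cdot\min\big(p,\ln(ed/k)\big).$$

A finite $r$ removes the dependence on $n$, and a finite $p$ removes the dependence on $d$. When both are infinite, both logarithms are necessary. For $1/p+1/q>1$, sparse and dense designs compete, and the larger of their contributions determines the covering number.

We have not optimized the universal constants, so (1) may still be numerically smaller for moderate parameter values. Our bounds are also worst case over the data. The sharp leading constants, and a comparable formula for a given data matrix, are not determined here.
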